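# A QUADRATIC CHANGE OF VARIABLE FOR LEARNING ROBUST AVERAGE-REWARD MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main learning theorem of *Span-Based Analysis of Distributionally Robust Average-Reward Markov Games*. The theorem says that, under total-variation ambiguity, $\widetilde O(SA_\times d_{\max}(H+\sigma H^2)/\varepsilon^2)$ samples make every empirical discounted equilibrium an $\varepsilon$-robust average-reward Nash equilibrium. Our proof rests on one fact: if $v$ satisfies a robust Bellman inequality at one nominal kernel, then $v+\eta v^2$ almost satisfies it at every kernel that is close in Hellinger distance. Three applications of this fact give the theorem. They replace the original interpolation of kernels, parametric linear programming, resolvent variance bound and continuation arguments. We retain the logarithmic factor, the tolerance for approximate oracles, and the guarantee against history-dependent play. Combined with a published multinomial tail bound, the same proof improves the product of the support size and the logarithm to their sum.

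## 1 INTRODUCTION

In a distributionally robust Markov game, each player evaluates a policy profile under the least favorable transition law near a nominal one. When the nominal law is unknown, a natural learner estimates it, solves a discounted version of the estimated game, and deploys the result for long-run average reward. The solver may choose among many equilibria, and it chooses after seeing the data. A guarantee for a fixed single-agent problem therefore does not apply directly.

Anonymous (2026), called *the source* below, proves a guarantee that covers all such choices at once. This is its Theorem 5.1, stated in full as its Theorem G.11. The proof moves the nominal kernel continuously to its estimate and differentiates the robust values along the way. This requires showing that the values are piecewise rational, bounding a resolvent applied to conditional standard deviations, and keeping the spans of two value paths bounded. We ask: *can the true and estimated games be compared directly, through a single Bellman step?*

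They can, after a slight convex distortion of the test vector. We make three contributions.

**A transfer principle for Bellman inequalities.** The map $x\mapsto x+\eta x^2$ carries subsolutions from one kernel to a nearby one, and its inverse carries supersolutions (Theorem 3.3). The proof uses Cauchy–Schwarz and the inequality $2xy\le\eta x^2+y^2/\eta$ on one transition row at a time.

**The learning theorem at full strength.** We transfer the true optimal bias to the empirical game, once as a subsolution and once as a supersolution. We then transfer the value of the selected policy back. This proves the source's theorem with an explicit constant (Theorem 4.1). The proof invokes no lemma of the source. Its only outside input is the standard fixed-point description of robust discounted values.

**Additive dependence on support and confidence.** The data enter only through a Hellinger distance. A bound of Agrawal (2020) on empirical distributions therefore improves the sample size with no further argument about games (Corollary 5.1).

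The source's existence theorem, span certificates and lower bounds are separate results, which we do not reprove.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

We use the model of the source. Inequalities, products and scalar functions of vectors are taken coordinatewise, and scalars are identified with constant vectors. We write $\mathrm{sp}(v)=\max v-\min v$. For distributions and for kernels, put

$$\mathrm{Hel}(p,p')=\big\|\sqrt p-\sqrt{p'}\big\|_2,\qquad \mathrm{Hel}(P,P')=\max_{s,\boldsymbol a}\mathrm{Hel}(P_{s,\boldsymbol a},P'_{s,\boldsymbol a}).$$

**Games and ambiguity sets.** There are finitely many players, $S$ states and $A_\times$ joint actions. Player $i$ has a known reward $r_i(s,\boldsymbol a)\in[0,1]$. The nominal kernel is $P^0$, and $d_{\max}$ is the largest support size of its rows. Let

$$\mathcal B(p,\tau)=\{q\in\Delta(\mathcal S):\tfrac12\|q-p\|_1\le\tau\}.$$

In the game centered at a kernel $P$, player $i$'s nature sees $(s,\boldsymbol a)$ and picks a row in $\mathcal B(P_{s,\boldsymbol a},\sigma_{i,s,\boldsymbol a})$. Choices at different rows do not constrain one another. The known radii satisfy $0\le\sigma_{i,s,\boldsymbol a}\le\sigma$. We do not need the source's restriction $\sigma\le1/2$.

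**Average reward and the Nash gap.** For a stationary product profile $\pi$, define

$$\underline g_i^\pi(s)=\inf_{Q}\liminf_{n\to\infty}\frac1n\,\mathbb E_s^{\pi,Q}\sum_{t<n}r_i(S_t,\boldsymbol A_t),\qquad
\mathrm{Gap}_{\rm av}(\pi)=\max_{i,s}\Big[\sup_\mu\underline g_i^{(\mu,\pi_{-i})}(s)-\underline g_i^\pi(s)\Big].$$

Here $Q$ ranges over player $i$'s admissible stationary kernels in the game centered at $P^0$, and $\mu$ ranges over stationary responses. Our guarantees also hold when nature or the deviating player may use the history.

**Response operators and discounted values.** Fix a player $i$ and stationary opponents $\theta$. For a stationary response $\mu$, set

$$(T_P^\mu v)(s)=\sum_{\boldsymbol a}\mu(a_i\mid s)\,\theta(\boldsymbol a_{-i}\mid s)\Big[r_i(s,\boldsymbol a)+\min_{q\in\mathcal B(P_{s,\boldsymbol a},\sigma_{i,s,\boldsymbol a})}q^\top v\Big],$$

and let $(T_P^\star v)(s)=\max_\mu(T_P^\mu v)(s)$. We write $T_P$ for either operator, with the superscript fixed within each statement.

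The operator $T_P$ is monotone and satisfies $T_P(v+c)=T_Pv+c$. Hence, for $\gamma\in(0,1)$, the map $v\mapsto T_P(\gamma v)$ is a monotone $\gamma$-contraction in the supremum norm. Its unique fixed point

$$V_P=T_P(\gamma V_P)\ge0\tag{1}$$

is the robust discounted value $V_P^\mu$ of the response $\mu$, or the optimal value $V_P^\star\ge V_P^\mu$ (Iyengar, 2005; Nilim & El Ghaoui, 2005). We write $\lambda=1-\gamma$. The discounted Nash gap is

$$\mathrm{Gap}_\gamma^P(\pi)=\max_i\|V_P^\star-V_P^{\pi_i}\|_\infty,$$

where the $i$-th term uses the opponents $\theta=\pi_{-i}$.

**The span parameter.** Define

$$H_{\rm R}=\max_i\,\sup_\theta\,\inf\big\{\max\{1,\mathrm{sp}(h)\}:\ T_{P^0}^\star h=h+\rho\ \text{ for some }\rho\in\mathbb R\big\},$$

with $\inf\varnothing=\infty$. The learner is given a finite $H\ge H_{\rm R}$. Every response problem then has a solution of

$$T_{P^0}^\star h=h+\rho,\qquad \mathrm{sp}(h)\le H,\qquad 0\le\rho\le1.\tag{2}$$

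Indeed, evaluating the equation at a minimizer and a maximizer of $h$ gives $0\le\rho\le1$. The solutions with $0\le h\le H+1$ thus form a nonempty compact set, on which the least span is attained.

**Sampling.** The learner draws $N$ independent next states from each row of $P^0$, for a total of $SA_\times N$ samples. The observed frequencies form the kernel $\widehat P$. The empirical game is centered at $\widehat P$ and has the original radii.

## 3 BELLMAN INEQUALITIES: COMPARISON AND TRANSFER

We work with Bellman inequalities because approximate solutions for a perturbed kernel can be written down explicitly.

**Definition 3.1.** *A vector $v$ is a $\rho$-subsolution of $T$ if $Tv\ge v+\rho$, and a $\rho$-supersolution if $Tv\le v+\rho$.*

Such vectors bound both discounted and average rewards. The next lemma is standard, and Appendix B.1 proves it for completeness.

**Lemma 3.2 (Comparison).**

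*(a) If $T_P$ has a $\rho$-subsolution of span at most $B$, then $\lambda V_P\ge\rho-\lambda B$. If it has a $\rho$-supersolution of span at most $B$, then $\lambda V_P\le\rho+\lambda B$.*

*(b) If $T_{P^0}^\mu$ has a $\rho$-subsolution, then $\mu$ earns average reward at least $\rho$ against every history-dependent nature. If $T_{P^0}^\star$ has a $\rho$-supersolution, then one admissible stationary kernel holds every history-dependent response to average reward at most $\rho$. Both statements hold from every initial state.*

The main step is to move these vectors between kernels.

**Theorem 3.3 (Transfer).** *Let $B>0$, $\rho\ge0$ and $0<\xi\le1$, and suppose that*

$$\mathrm{Hel}(P,P')^2\le\frac{\xi^2}{72\,(B+\sigma B^2)}.\tag{3}$$

*(a) If $T_P$ has a $\rho$-subsolution of span at most $B$, then $T_{P'}$ has a $(\rho-\xi)$-subsolution of span at most $(1+\xi)B$.*

*(b) If $T_P$ has a $\rho$-supersolution of span at most $B$, then $T_{P'}$ has a $(\rho+\xi)$-supersolution of span at most $B$.*

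**Proof sketch.** Let $\kappa=\mathrm{Hel}(P,P')$. Changing the kernel shifts the expected increment of $v$ by about $\kappa$ times its root mean square. That is at most $\eta$ times the mean square, plus $O(\kappa^2/\eta)$. Replacing $v$ by $v+\eta v^2$ gains $\eta$ times the mean square, which cancels the first of these terms. The replacement costs $O(\eta B)$ through the rewards and $O(\eta\sigma B^2)$ through the mass that nature moves. The total loss is $O(\kappa^2/\eta+\eta(B+\sigma B^2))$, and balancing the two terms gives (3). Appendix B.2 contains the full calculation.

## 4 LEARNING FROM ANY EMPIRICAL EQUILIBRIUM

The following is the source's Theorem 5.1, in the stronger form of its Theorem G.11.

**Theorem 4.1.** *Let $H_{\rm R}\le H<\infty$, $0<\varepsilon\le1$, $0<\delta<1$ and $\gamma=1-\varepsilon/(2H)$. Suppose that*

$$N\ge2^{16}\,d_{\max}\,\frac{H+\sigma H^2}{\varepsilon^2}\,\log\frac{2S^2A_\times}{\delta}.\tag{4}$$

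*Then, with probability at least $1-\delta$, every stationary product profile $\pi$ with $\mathrm{Gap}_\gamma^{\widehat P}(\pi)\le H/4$ satisfies $\mathrm{Gap}_{\rm av}(\pi)\le\varepsilon$. In particular, all exact empirical Nash oracles succeed on the same event. The conclusion remains true for history-dependent deviations and history-dependent nature.*

**Proof architecture.** The theorem is the combination of a Chernoff bound and a deterministic statement.

**Lemma 4.2.** *With probability at least $1-\delta$,*

$$\mathrm{Hel}(\widehat P,P^0)^2\le\frac{d_{\max}}N\log\frac{2S^2A_\times}\delta.$$

**Proposition 4.3.** *Let $H,\varepsilon,\gamma$ be as in Theorem 4.1, and let $\widehat P$ be any kernel with*

$$\mathrm{Hel}(\widehat P,P^0)^2\le\frac{\varepsilon^2}{2^{16}(H+\sigma H^2)}.\tag{5}$$

*Then $\mathrm{Gap}_\gamma^{\widehat P}(\pi)\le H/4$ implies $\mathrm{Gap}_{\rm av}(\pi)\le\varepsilon$, also for history-dependent deviations and nature.*

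To prove the proposition, we apply both parts of Theorem 3.3 to the bias in (2). This places the empirical value of the selected response in an interval of length $3H$ around $\rho/\lambda$. By (1), that value times $\gamma$ is itself a subsolution, and a third transfer returns it to the true game. Since the proposition holds for every profile, it does not matter how the oracle uses the data. Appendix C gives the details.

**What the argument removes.** The table lists the components of the source's proof and their replacements.

| In the source | Here |
|---|---|
| Uniform Bernstein bounds and variance comparisons (G.1–G.3, G.7) | A Chernoff bound and a one-row estimate |
| TV duality and clipping (G.4–G.6) | Truncation of one vector (Lemma B.1) |
| Resolvent variance bound (G.8) | Expansion of $(x+g)^2$ |
| Kernel path, LP bases, piecewise rationality and derivatives (G.9) | Not needed |
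| Two first-exit arguments for the span (G.10) | Not needed, since the transferred vectors are explicit |

## 5 A SHARPER BOUND AND TIGHTNESS

Any bound on the Hellinger error can be inserted into Proposition 4.3. Appendix C.3 obtains the following in this way.

**Corollary 5.1.** *Theorem 4.1 holds with (4) replaced by*

$$N\ge2^{17}\Big(d_{\max}+\log\frac{SA_\times}\delta\Big)\frac{H+\sigma H^2}{\varepsilon^2}.$$

Theorem 6.2 of the source gives the lower bound $N=\Omega(d_{\max}(H+\sigma H^2)/\varepsilon^2)$ for guarantees that cover every exact oracle with probability $3/4$. It concerns two-player, two-action games with $3\le d_{\max}\le S-1$, $\sigma\le1/2$ and sufficiently small $\varepsilon$. On that class, Corollary 5.1 matches the lower bound up to a constant whenever $d_{\max}\ge\log S$. In the dense case $d_{\max}=\Theta(S)$, the total is $\Theta(S^2(H+\sigma H^2)/\varepsilon^2)$, with no logarithmic gap.

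## 6 CONCLUSION

The every-oracle guarantee follows from a deterministic stability property of robust Bellman inequalities. A quadratic change of variable proves this property one row at a time, and its cost accounts for the factor $H+\sigma H^2$. The factor $d_{\max}$ enters only as the cost of estimating a row in Hellinger distance.

## AI USE STATEMENT

The arguments and text of this paper were produced by an AI system. The proofs have not been formally verified.

## REFERENCES

Rohit Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020. arXiv:1904.02291.

Anonymous. Span-based analysis of distributionally robust average-reward Markov games. Submitted to ICLR 2027, 2026.

Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

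Garud N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Chenyu Lu, Zijun Chen, and Nian Si. Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.

Arnab Nilim and Laurent El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

Masashi Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Mohammad Sadegh Talebi and Odalric-Ambrym Maillard. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. arXiv:1803.01626, 2018.

Shengbo Wang and Nian Si. Bellman optimality of average-reward robust Markov decision processes with a constant gain. arXiv:2509.14203, 2025.

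Zhiyong Wang, Dongruo Zhou, John C. S. Lui, and Wen Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

Yuepeng Yang, Yuxin Chen, and Yuejie Chi. Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

Matthew Zurek and Yudong Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616, 2024.

Matthew Zurek and Yudong Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## APPENDIX ORGANIZATION

Appendix A discusses earlier work and the origin of each ingredient. Appendix B proves the results of Section 3, and Appendix C proves those of Sections 4 and 5.

## A RELATED WORK

### A.1 Span-based learning guarantees

To our knowledge, the source contains the only earlier proof of Theorem 4.1. We keep two of its ideas. One is to use a single event that does not depend on the selected equilibrium. The other is the order of comparison: from the true to the empirical game for the optimal response, and back for the selected response.

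Yang et al. (2026) obtained the dependence $H+\sigma H^2$ for a single robust MDP. For ordinary MDPs, Zurek & Chen (2026) give sharp logarithmic factors and a simplified error decomposition, using absorbing MDPs to decouple values from samples. Both results concern one fixed MDP and have no support factor. Neither covers opponents chosen from the data. Lu et al. (2026) prove perturbation bounds that are uniform over policies and value vectors. Their sample bounds are quadratic in the span and depend on the smallest positive transition probability.

### A.2 Origins of the ingredients

Lemma 3.2 is classical for ordinary MDPs (Puterman, 1994). Robust versions appear in Wang & Si (2025) and in the source's Lemma C.5 and equation (25). The square-root binomial tail bound behind Lemma 4.2 goes back to Okamoto (1959).

Bounding a change of mean by a divergence and a second moment is also well known. See Talebi & Maillard (2018) for KL divergence and Wang et al. (2024) for Hellinger distance. Inequality (7) below is of this kind. Inequality (8) is the second-moment comparison in the source's Lemma G.7, which credits Yang et al. (2026).

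Squared value functions underlie the total-variance bounds of Azar et al. (2013), Zurek & Chen (2024) and the source's Lemma G.8. Composing a subsolution with a convex function is likewise a familiar device in comparison arguments for elliptic equations. Our contribution is to place the square inside the test vector of the robust operator. The second-moment term then cancels within each row, before actions are averaged or optimized, so no worst-case Markov chain has to be tracked.

## B PROOFS OF COMPARISON AND TRANSFER

### B.1 Proof of Lemma 3.2

(a) Shift the subsolution so that $-B\le v\le0$, and put $w=v+\rho/\lambda$. Since $\gamma v\ge v$,

$$T_P(\gamma w)\ge T_Pv+\gamma\rho/\lambda\ge v+\rho+\gamma\rho/\lambda=w.$$

Iterating the monotone contraction gives $V_P\ge w\ge\rho/\lambda-B$. For a supersolution, shift so that $0\le v\le B$. The displayed inequalities reverse, and $V_P\le w\le\rho/\lambda+B$.

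(b) Let $\mathcal F_t$ be the history just before the actions at time $t$. If $v$ is a $\rho$-subsolution of $T_{P^0}^\mu$, then under $\mu$ and any admissible nature,

$$\mathbb E\big[r_i(S_t,\boldsymbol A_t)+v(S_{t+1})\mid\mathcal F_t\big]\ge(T_{P^0}^\mu v)(S_t)\ge v(S_t)+\rho.$$

Summing expectations shows that the first $n$ rewards have expected total at least $n\rho-\mathrm{sp}(v)$.

If $v$ is a $\rho$-supersolution of $T_{P^0}^\star$, let nature always use a fixed row minimizing $q^\top v$ at each $(s,\boldsymbol a)$. For any response, the same conditional expectation is then at most $(T_{P^0}^\star v)(S_t)\le v(S_t)+\rho$. The expected total is at most $n\rho+\mathrm{sp}(v)$. In both cases, divide by $n$ and let $n\to\infty$. □

### B.2 Proof of Theorem 3.3

We first show that nature can make almost the same move from two nearby centers.

**Lemma B.1.** *If $\mathrm{Hel}(p,p')\le\kappa$ and $q'\in\mathcal B(p',\tau)$, then some $q\in\mathcal B(p,\tau)$ satisfies*

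$$\|(q-p)-(q'-p')\|_1\le4\kappa\sqrt\tau.$$

*Proof.* Split $q'-p'=y-z$ into its positive and negative parts. Then $z\le p'$ and $\|y\|_1=\|z\|_1\le\tau$. If $z=0$, take $q=p$. Otherwise set

$$\tilde z=\min\{z,p\},\qquad\tilde y=\frac{\|\tilde z\|_1}{\|z\|_1}\,y,\qquad q=p+\tilde y-\tilde z.$$

Since $\tilde z\le p$ and $\|\tilde y\|_1=\|\tilde z\|_1\le\tau$, we have $q\in\mathcal B(p,\tau)$. Since $z\le p'$,

$$z-\tilde z=(\sqrt z+\sqrt p)(\sqrt z-\sqrt p)_+\le2\sqrt z\,\big|\sqrt{p'}-\sqrt p\big|.$$

Cauchy–Schwarz gives $\|y-\tilde y\|_1=\|z-\tilde z\|_1\le2\kappa\sqrt\tau$, and the claim follows. □

*Proof of Theorem 3.3.* Put

$$\kappa=\mathrm{Hel}(P,P'),\qquad\eta=\frac{\xi}{4(B+\sigma B^2)},\qquad f(x)=x+\eta x^2,$$

and note that $\eta B\le\xi/4\le1/4$. We claim that every vector $v$ with $0\le v\le B$ satisfies

$$(1+2\eta v)\,(T_Pv-v)\ \le\ T_{P'}f(v)-f(v)+\xi.\tag{6}$$

**Step 1: prove (6) row by row.** Fix $(s,\boldsymbol a)$, with reward $r$, radius $\tau\le\sigma$, and centers $p=P_{s,\boldsymbol a}$ and $p'=P'_{s,\boldsymbol a}$. Let $g=v-v(s)$ and $k=1+2\eta v(s)\in[1,2]$. Then $|g|\le B$, $\mathrm{sp}(g)\le B$, and

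$$f(v)-f(v(s))=kg+\eta g^2.$$

Let $q'$ minimize $q'^\top f(v)$ over $\mathcal B(p',\tau)$. Lemma B.1 gives $q\in\mathcal B(p,\tau)$ with

$$q=q'+(p-p')+e,\qquad\textstyle\sum_xe(x)=0,\qquad\|e\|_1\le4\kappa\sqrt\sigma.$$

Write $\omega=\sqrt p-\sqrt{p'}$, so that $p-p'=2\sqrt{p'}\,\omega+\omega^2$ and $\|\omega\|_2\le\kappa$. Coordinatewise, $2(\sqrt{p'}g)(k\omega)\le\eta p'g^2+k^2\omega^2/\eta$. Hence

$$k(p-p')^\top g\le\eta\,p'^\top g^2+(k^2/\eta+kB)\,\kappa^2\le\eta\,p'^\top g^2+5\kappa^2/\eta.\tag{7}$$

Because $0\le g^2\le B^2$ and $q'\in\mathcal B(p',\sigma)$,

$$\eta\,p'^\top g^2\le\eta\,q'^\top g^2+\eta\sigma B^2.\tag{8}$$

Because $e$ sums to zero,

$$k\,e^\top g\le\tfrac k2\|e\|_1\,\mathrm{sp}(g)\le4\kappa\sqrt\sigma\,B\le4\kappa^2/\eta+\eta\sigma B^2.\tag{9}$$

Finally, $r\le1$ gives $kr\le r+2\eta B$. Adding this to (7)–(9) yields

$$k\,(r+q^\top g)\le r+q'^\top(kg+\eta g^2)+\frac{9\kappa^2}\eta+2\eta(B+\sigma B^2).$$

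By (3) and the choice of $\eta$, each of the last two terms is at most $\xi/2$. Since $q$ is feasible and $q'$ is a minimizer,

$$k\Big[r+\min_{\bar q\in\mathcal B(p,\tau)}\bar q^\top v-v(s)\Big]\le r+\min_{\bar q\in\mathcal B(p',\tau)}\bar q^\top f(v)-f(v(s))+\xi.$$

The factor $k$ is positive and does not depend on $\boldsymbol a$. Averaging over joint actions proves (6) for $T^\mu$, and maximizing over $\mu$ proves it for $T^\star$.

**Step 2: subsolutions.** Shift the given subsolution so that $0\le v\le B$. Since $\rho\ge0$, the left side of (6) is at least $\rho$. Thus $f(v)$ is a $(\rho-\xi)$-subsolution of $T_{P'}$. Its span is at most $B+\eta B^2\le(1+\xi)B$.

**Step 3: supersolutions.** Shift the given supersolution $u$ so that $0\le u\le B$. The function $f$ is an increasing bijection of $[0,\infty)$ with $f(x)\ge x$, so $v=f^{-1}(u)$ satisfies $0\le v\le B$. Condition (3) is symmetric, so (6) also holds with $P$ and $P'$ exchanged:

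$$(1+2\eta v)(T_{P'}v-v)\le T_Pu-u+\xi\le\rho+\xi.$$

Since $1+2\eta v\ge1$ and $\rho+\xi\ge0$, it follows that $T_{P'}v-v\le\rho+\xi$. □

## C PROOF OF THE LEARNING GUARANTEE

### C.1 The sampling event

*Proof of Lemma 4.2.* Let $\ell=\log(2S^2A_\times/\delta)$. Consider one entry $p>0$ of $P^0$ and its count $Y\sim\mathrm{Bin}(N,p)$. For $b>0$, put $u=\sqrt{b/p}$. We have $\mathbb E u^Y\le e^{Np(u-1)}$ and $-\log u\le1/u-1$. Markov's inequality therefore gives

$$\mathbb P\big(u^Y\ge u^{Nb}\big)\le\exp\big(Np(u-1)+Nb(1/u-1)\big)=e^{-N(\sqrt b-\sqrt p)^2}.$$

The event on the left is $\{Y\ge Nb\}$ when $b>p$, and $\{Y\le Nb\}$ when $b<p$. Choose $\sqrt b=\sqrt p\pm\sqrt{\ell/N}$, where the lower choice is needed only if it is positive. Then

$$\mathbb P\Big(\big(\sqrt{Y/N}-\sqrt p\big)^2>\ell/N\Big)\le2e^{-\ell}.$$

Zero entries are estimated exactly. Take a union bound over the at most $S^2A_\times$ positive entries, and sum over the at most $d_{\max}$ positive entries of each row. □

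### C.2 Three transfers

*Proof of Proposition 4.3.* Here $\lambda=\varepsilon/(2H)$. Put $\xi=\varepsilon/8$. Since $72\cdot64\cdot9<2^{16}$, condition (5) implies (3) for the pair $P^0,\widehat P$ and every $0<B\le3H$.

Fix a profile $\pi$ with $\mathrm{Gap}_\gamma^{\widehat P}(\pi)\le H/4$ and a player $i$. Take $(\rho,h)$ from (2) for the opponents $\pi_{-i}$. By Lemma 3.2(b), no deviation has robust average reward above $\rho$. It remains to show that $\pi_i$ earns at least $\rho-\varepsilon$.

**Step 1: from the true game to the empirical game.** The vector $h$ is both a $\rho$-subsolution and a $\rho$-supersolution of $T_{P^0}^\star$. Apply both parts of Theorem 3.3 with $B=H$, followed by Lemma 3.2(a):

$$\big|\lambda V_{\widehat P}^\star-\rho\big|\le\xi+\lambda(1+\xi)H\le\tfrac{11}{16}\varepsilon.$$

The empirical value $V=V_{\widehat P}^{\pi_i}$ lies between $V_{\widehat P}^\star-H/4$ and $V_{\widehat P}^\star$. Since $\lambda H/4=\varepsilon/8$,

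$$\rho-\tfrac{13}{16}\varepsilon\le\lambda V\le\rho+\tfrac{11}{16}\varepsilon,\qquad\text{so}\qquad\mathrm{sp}(V)\le\frac{3\varepsilon}{2\lambda}=3H.$$

**Step 2: back to the true game.** By (1),

$$T_{\widehat P}^{\pi_i}(\gamma V)=\gamma V+\lambda V.$$

Thus $\gamma V$ is a $\rho'$-subsolution of $T_{\widehat P}^{\pi_i}$, with $\rho'=\lambda\min V\ge0$ and span at most $3H$. Theorem 3.3(a), with $B=3H$, gives a $(\rho'-\xi)$-subsolution of $T_{P^0}^{\pi_i}$. By Lemma 3.2(b), from every state and against every admissible nature, $\pi_i$ earns at least

$$\rho'-\xi\ge\rho-\tfrac{13}{16}\varepsilon-\tfrac18\varepsilon>\rho-\varepsilon.\qquad\square$$

*Proof of Theorem 4.1.* Under (4), the event of Lemma 4.2 implies (5). Apply Proposition 4.3 on that event. □

### C.3 The additive bound

*Proof of Corollary 5.1.* Theorem I.3 of Agrawal (2020) states the following. If $\widehat p$ is the empirical law of $N$ independent samples from a law $p$ on $d$ points, then

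$$\mathbb E\exp\big(t\,\mathrm{KL}(\widehat p\,\|\,p)\big)\le(1-t/N)^{-(d-1)}\qquad(0\le t<N).$$

Apply this with $t=N/2$ on the support of each row. Markov's inequality, a union bound over the $SA_\times$ rows, and the standard inequality $\mathrm{Hel}^2\le\mathrm{KL}$ give

$$\mathrm{Hel}(\widehat P,P^0)^2\le\frac2N\Big(d_{\max}\log2+\log\frac{SA_\times}\delta\Big)$$

with probability at least $1-\delta$. For the stated $N$ this implies (5), and Proposition 4.3 applies. □
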